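# What Rate–Distortion–Perception Performance Guarantees About Transfer Through a Frozen Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative codec is usually described by its rate and distortion at perfect perception. We ask what these numbers guarantee when its decoder is frozen and only a new encoder is designed for a conditional-generation task. The source and the task are memoryless and have the same output marginal. The transfer loss is the excess log-loss or, alternatively, the exponent of the number of decoder runs needed for strong synthesis.

For general alphabets and decoders whose randomness is shared with the encoder, we give single-letter formulas for the largest and smallest loss among all codes at a given operating point. They are bounds at every blocklength and are approached with arbitrarily small slack in rate and distortion. On finite alphabets, all optimal codes of this kind have vanishing loss if and only if the backward test channel is less noisy than the task channel at the source distribution.

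For a quadratic Gaussian source and a Gaussian task, we find the largest loss over arbitrary stochastic decoders at every feasible compression rate, common-randomness rate, and distortion. The proof uses a Laplace-transform form of the Blaschke–Santaló inequality.

Finally, for finite-alphabet factorizations that need common randomness at their minimum rate, we determine the closure of the family of tasks that every compatible decoder at interior rates can synthesize in one run.

## I. Introduction

Rate–distortion–perception (RDP) theory describes codecs whose reconstructions are close to the source and have the source distribution [2], [3]. The decoder of such a codec is a generative model. One may therefore hope to reuse it to generate samples that depend on a semantic condition $S$ in a prescribed way.

Jeon, Hwang, and Lim [1] formulated this transfer problem through channel synthesis [4]. They solved it when only a memoryless renderer is retained. When the whole code is retained, they showed that every compatible implementation supports the tasks that depend only on the recurrent class $C$ of its test channel. They also exhibited systems with equal RDP performance and unequal transfer capability. Their paper closes by asking for a theory of approximate transfer and for designs that anticipate reuse.

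If RDP performance does not determine transferability, what does it guarantee? We study this question for *Frozen-Decoder Transfer*. The decoder, including its codebook and random seed, stays fixed, and a new encoder chooses the message. This is the situation of a deployed or standardized decoder, and also of prompt compression [5]. It lies between the Renderer-Only and Full-Model strategies of [1].

When the seed carries all of the decoder's randomness, the worst loss among codes of rate $R_0$ and distortion $D_0$ turns out to be

$$
\sup\bigl\{I(A;S)-I(A;X):\ I(X;A,Y)\le R_0,\ \mathsf E\,d(X,Y)\le D_0\bigr\}.
$$

Here $X$ is the source, $Y$ is a reconstruction with the same law, and $S$ is generated from $Y$ through the task channel. No codebook structure is assumed.

*Contributions.* All results concern memoryless sources and matched-marginal tasks.

1) *Decoders with shared randomness.* We determine the largest and smallest transfer loss at each operating point (Theorem 1). One task-independent sequence of codes approaches the smallest loss for all tasks. For optimal codes on finite alphabets, the largest loss vanishes exactly under a less-noisy condition (Corollary 1).

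2) *Compatible codes.* For the finite-alphabet codes of [1], we give two conditions on the task. They suffice for strong synthesis in one run if one of them holds with a margin, or if the code's errors are $o(1/n)$. They are necessary for a guarantee over all compatible codes at interior rates, provided the factorization needs common randomness at its minimum rate (Theorem 2).

3) *The Gaussian problem.* For a quadratic Gaussian source and a Gaussian task, we allow private decoder noise and limited common randomness. We determine the largest loss on the whole RDP region (Theorem 3), with closed forms in three cases (Corollary 2).

The less-noisy order is due to Körner and Marton [6]. Theorem 1 uses the sum identity and the superposition codes of broadcast and wiretap theory [7]. For optimal codes, its formula has the form of the effective secrecy capacity of Hou and Kramer [8]. Earlier statements about whole classes of good codes include the mismatch theorem for high-rate quantizers [9] and the transfer of smoothing from erasures to bit flips for linear codes [10]. Gaussian transport inequalities under an information constraint appear in [11] and, for RDP, in [12]. Our Gaussian bound must compare two non-Gaussian conditional laws. For this we use the inequality of Nakamura and Tsuji [13], as extended in [14], and pass to entropies in the spirit of Fathi [15].

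*Notation:* Alphabets are standard Borel, and logarithms are to base 2 unless written $\ln$. We write $\|\cdot\|$ for total variation (TV) and $q^n$ for a product law. The information density of a product law is $\imath$, in a version with $\int 2^{\imath(a;z)}p(dz)\le1$ for every $a$.

Sections II and III give the model. Section IV presents the general results, and Section V gives examples and the Gaussian solution. Section VI lists what remains open. Longer proofs are in the appendices.

## II. Pretrained System and Transfer Task

### A. RDP Codes

The source is $X^n\sim q_0^n$. The distortion measure satisfies $0\le d(x,y)\le\psi(x)+\psi(y)$ for some $q_0$-integrable $\psi$.

**Definition 1 (RDP Code).** An $(R_0,R_{c,0},D_0)$ code of blocklength $n$ consists of

- a seed $K$, independent of $X^n$, with at most $2^{nR_{c,0}}$ values (no restriction if $R_{c,0}=\infty$),
- an encoder $p(m|x^n,k)$ with at most $2^{nR_0}$ messages, and
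- a decoder $W(y^n|m,k)$,

such that $Y^n\sim q_0^n$ and $\sum_i\mathsf E\,d(X_i,Y_i)\le nD_0$. The code is *seed-driven* if $Y^n$ is a function $g(M,K)$.

Any code becomes seed-driven when the random bits of its decoder are added to the seed.

### B. Compatible Codes

Theorem 2 concerns the finite-alphabet codes of [1]. A *factorization* is a pmf $q_0(u)Q(x|u)W_0(y|u)$ with $q_0(u)>0$ under which $X$ and $Y$ both have law $q_0$. A code with this factorization has a uniform seed and the decoder $W_0^n(y^n|u^n(m,k))$.

Under its *ideal law*, $(M,K)$ is uniform and $X^n,Y^n$ are drawn independently from $u^n(M,K)$ through $Q^n$ and $W_0^n$. Let $\delta_n$ be the TV distance between the actual and ideal laws plus $\|p(y^n)-q_0^n\|$. We call a sequence of such codes *compatible* if $\delta_n\to0$. Their perception constraint thus holds only in the limit.

### C. Transfer Tasks

A task is a law $q(s,x)=q_0(x)q(s|x)$ whose mutual information $I_q$ is finite. Its semantic marginal is $q_S$. To *attach* $S^n$ to a reconstruction $Y^n$ means to draw it from $\prod_iq(s_i|Y_i)$, conditionally independently of all other variables.

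## III. Problem Statement

### A. Frozen-Decoder Transfer

A semantic encoder $p(m|s^n,k)$ observes $S^n\sim q_S^n$ and the independent seed $K$. The frozen decoder outputs $\hat X^n\sim W(\cdot|M,K)$.

**Definition 2 (Transfer Loss).** The transfer loss of a code $\mathsf C$ is

$$
\Gamma(\mathsf C,q)=\frac1n\inf_{p(m|s^n,k)}D\bigl(q^n\,\|\,p_{S^n\hat X^n}\bigr).
$$

This is the excess log-loss per symbol that remains after maximum-likelihood training of the semantic encoder.

Strong synthesis gives a second measure. Fix a semantic sequence of $\ell$ blocks. In one *trial*, fresh seeds are drawn, $\ell$ messages are chosen using everything observed so far, and the decoder is run on each block. After $\lceil2^{n\ell\gamma}\rceil$ trials, the output of one trial is retained.

Let $\Gamma_{\rm TV}(\mathsf C,q)$ be the infimum of those $\gamma\ge0$ for which the semantic sequence and the retained output can approach $q^{n\ell}$ in TV as $\ell\to\infty$. For a seed-driven code, the encoder can simulate the trials itself. Then $\gamma$ is the extra compression rate spent on naming the retained trial.

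### B. Two Bounds on the Loss

Call $T(s^n,y^n)\ge0$ a *certificate* if $\log T$ is $q^n$-integrable and, for independent $S^n$ and $K$,

$$
\mathsf E\max_m\int T(S^n,y^n)\,W(dy^n|m,K)\le1 .
$$

**Lemma 1.** Take any law of $(M,K)$ that has the given seed marginal and makes the decoder output $Y^n\sim q_0^n$. Attach $S^n$ to $Y^n$. For every certificate $T$,

$$
\mathsf E_{q^n}\log T\le n\Gamma_{\rm TV}\le n\Gamma\le I(S^n;K)+I(S^n;Y^n|M,K)=nI_q-I(S^n;M|K). \tag{1}
$$

The proof is in Appendix A. All our bounds come from the two ends of (1), so every statement about $\Gamma$ also holds for $\Gamma_{\rm TV}$.

## IV. Main Results

### A. Seed-Driven Codes

Let $\mathcal P(R_0,D_0)$ be the set of laws of $(A,X,Y,S)$ such that

$$
X\sim q_0,\quad (S,Y)\sim q,\quad S-Y-(A,X),\quad \mathsf E\,d(X,Y)\le D_0,\quad I(X;A,Y)\le R_0 .
$$

Define

$$
L(R_0,D_0)=\sup_{\mathcal P(R_0,D_0)}\bigl[I(A;S)-I(A;X)\bigr].
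$$

**Theorem 1 (Extreme Transfer Losses).** Suppose that $\mathcal P(R_0,D_0)$ is nonempty, and let $\epsilon>0$.

(i) Every seed-driven $(R_0,\infty,D_0)$ code, of any blocklength, satisfies
$$(I_q-R_0)^+\le\Gamma\le L(R_0,D_0).$$

(ii) Some seed-driven $(R_0+\epsilon,\infty,D_0+\epsilon)$ code has $\Gamma\ge L(R_0,D_0)-\epsilon$.

(iii) There is a sequence of seed-driven $(R_0+\epsilon,\infty,D_0+\epsilon)$ codes, not depending on the task, with $\limsup_n\Gamma\le(I_q-R_0)^+$ for every task.

*Proof of (i).* The function $2^{\imath(s^n;y^n)-nR_0}$ is a certificate, because a maximum over messages is at most their sum. This gives the lower bound.

For the upper bound, run the original code and attach $S^n$. By (1), $n\Gamma\le I(S^n;K)$. Put $A_i=(K,X^{i-1},S_{i+1}^n)$. Both $S^n$ and $X^n$ are i.i.d., and $X^n$ is independent of $K$. Hence

$$
\begin{aligned}
\sum_iI(A_i;S_i)&=I(S^n;K)+\sum_iI(X^{i-1};S_i|K,S_{i+1}^n),\\
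\sum_iI(A_i;X_i)&=\sum_iI(S_{i+1}^n;X_i|K,X^{i-1}).
\end{aligned}
$$

The two sums on the right both equal $\sum_{j<i}I(X_j;S_i|K,X^{j-1},S_{i+1}^n)$. They are finite, since $S_i-Y_i-(A_i,X_i)$ gives $I(A_i;S_i)\le I_q$. Therefore

$$
I(S^n;K)=\sum_i\bigl[I(A_i;S_i)-I(A_i;X_i)\bigr].
$$

The same variables satisfy the rate constraint:

$$
nR_0\ge I(X^n;Y^n,S^n|K)=\sum_iI(X_i;Y^n,S^n,K,X^{i-1})\ge\sum_iI(X_i;A_i,Y_i).
$$

Let $J$ be an independent uniform time index. Then $((A_J,J),X_J,Y_J,S_J)$ has a law in $\mathcal P(R_0,D_0)$ with objective $I(S^n;K)/n$. ∎

Parts (ii) and (iii) are proved in Appendix B.

The loss comes from the seed. It is independent of the source, yet it may fix features of the output that the new task needs to control. Spare resources let it fix more.

For instance, suppose some coupling has information at most $R_0$ and distortion strictly below $D_0$. With a small probability $t$, draw $Y$ independently of $X$ and set $A=Y$. Otherwise use the coupling and let $A$ be an erasure. This gives $L\ge tI_q$, so no nontrivial task has a zero-loss guarantee at such a point.

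On finite alphabets, let $R(D_0)$ be the minimum of $I(X;Y)$ over couplings of $q_0$ with itself that have distortion at most $D_0$. The minimizer $\pi^*$ is unique by strict convexity. Call a code sequence *optimal* if its rates and distortions tend to $(R(D_0),D_0)$.

**Corollary 1 (Optimal Codes).** For finite alphabets, the largest value of $\limsup\Gamma$ over optimal seed-driven sequences is

$$
\max_{p(a|y)}\bigl[I(A;S)-I(A;X)\bigr],\qquad (X,Y)\sim\pi^*,\quad A-Y-(X,S).
$$

Thus all these sequences have vanishing loss if and only if $\pi^*(x|y)$ is less noisy than $q(s|y)$ at the input law $q_0$, meaning that $I(A;S)\le I(A;X)$ for every such $A$.

*Proof.* By the support lemma [7], $|\mathcal X|^2+1$ values of $A$ suffice. Compactness then makes $L$ upper semicontinuous, so Theorem 1 gives the value $L(R(D_0),D_0)$. At this point the rate constraint forces $(X,Y)\sim\pi^*$ and $I(X;A|Y)=0$. ∎

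### B. Exact Transfer for Compatible Codes

We next allow private renderer noise and ask for strong synthesis with one block and one trial. A compatible sequence is *steerable* to $q$ if some semantic encoders achieve $\|p_{S^n\hat X^n}-q^n\|\to0$.

Put $V(s|u)=\sum_yW_0(y|u)q(s|y)$, and consider two conditions.

- **(G)** $q(\cdot|y)=V(\cdot|u)$ whenever $W_0(y|u)>0$.
- **(N$_\eta$)** $D(pV\|q_S)\le\eta\,D(pQ\|q_0)$ for every pmf $p$ on $\mathcal U$.

Condition (G) says that the task depends only on the Gács–Körner common part of $U$ and $Y$.

Condition (N$_1$) is equivalent to $I(A;S)\le I(A;X)$ for all $A-U-(X,S)$. One direction follows by averaging over $A$. For the other, let $A$ be binary with $\mathsf P[A=1]=t$ and $p(u|A=1)=p(u)$. Then

$$
I(A;S)-I(A;X)=t\bigl[D(pV\|q_S)-D(pQ\|q_0)\bigr]+O(t^2). \tag{2}
$$

**Theorem 2 (The Guaranteed Family).** Let all alphabets be finite.

(i) If (G) holds and (N$_\eta$) holds for some $\eta<1$, then every compatible sequence is steerable to $q$.

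(ii) If (G) and (N$_1$) hold, then every compatible sequence with $\delta_n=o(1/n)$ is steerable to $q$.

(iii) Suppose that
$$
I(U;X)<I(U;Y),\quad R_0>I(U;X),\quad R_0+R_{c,0}>I(U;Y),\quad R_{c,0}>0. \tag{3}
$$
If (G) or (N$_1$) fails, then some compatible sequence with rates $(R_0,R_{c,0})$ and $\delta_n=o(1/n)$ is not steerable to $q$.

The proof is in Appendix C.

If $q$ satisfies (G) and (N$_1$), then the kernel $\eta q(s|y)+(1-\eta)q_S(s)$ satisfies (G) and (N$_\eta$), by convexity. Under (3), conditions (G) and (N$_1$) therefore describe exactly the closure of the family supported by all compatible decoders. The tasks $X-C-S$ of [1] satisfy both, since $C$ is a common function of $X$, $U$, and $Y$. The next example shows that the family can be much larger.

## V. Examples and Gaussian Specialization

### A. Binary Source

Take a uniform binary source with Hamming distortion, $0<D_0<1/2$, and $R_0=1-h_2(D_0)$. The optimal test channel is binary symmetric. Its class label $C$ is constant, so the guarantee of [1] covers only tasks independent of the source.

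Call a task *symmetric* if $S=(\Theta,Y\oplus Z)$, where $\Theta\in[0,1/2]$ takes finitely many values, $Z\sim\mathrm{Bern}(\Theta)$, and $(\Theta,Z)$ is independent of $Y$. Random inpainting is the case $\Theta\in\{0,1/2\}$.

Define $\theta_0\le1/2$ by $h_2(\theta_0)=\mathsf E\,h_2(\Theta)=1-I_q$. By Mrs. Gerber's lemma [16], an input $\mathrm{Bern}(p)$ gives

$$
D(pV\|q_S)\le1-h_2(p*\theta_0),\qquad D(pQ\|q_0)=1-h_2(p*D_0).
$$

On $[0,1/2]$, the function $h_2(p*\theta)$ is nondecreasing in $\theta$ and $h_2(p*\theta)-h_2(\theta)$ is nonincreasing. The first divergence therefore exceeds the second by at most $(I_q-R_0)^+$. By Corollary 1, *every optimal seed-driven sequence attains the smallest possible loss on every symmetric task*.

If $I_q<R_0$, the channel with crossover $\theta_0$ is a mixture of $Q$ and a useless channel, so (N$_\eta$) holds with $\eta<1$. For the identity renderer, every compatible sequence is then steerable.

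Asymmetric tasks behave differently. Let $S=0$ if $Y=0$, and let $S$ be a fair bit if $Y=1$. Then $I_q\approx0.311$, whereas $D(q(\cdot|0)\|q_S)=\log(4/3)\approx0.415$. For $R_0$ between these values, (N$_1$) fails at a point mass. Some optimal sequences then have vanishing loss and others do not.

### B. Deterministic Labels

If $S$ is a finite-valued function of $Y$, then $I(A;S)-I(A;X)\le H(S|X)$, with equality for $A=S$. Hence $L$ is the supremum of $H(S|X)$ over the admissible couplings of $X$ and $Y$.

### C. Scalar Gaussian Specialization

Let $q_0=\mathrm N(0,1)$, $d(x,y)=(x-y)^2$, and $0<D_0<2$. Let the task be jointly Gaussian with zero means, unit variances, and correlation $0<|\rho|<1$. Put

$$
\rho_0=1-D_0/2,\qquad v=2^{-2R_0},\qquad c_0=2^{-2R_{c,0}}.
$$

Assume $(1-v)(1-c_0v)\ge\rho_0^2$, which is the RDP region [3]. Let $\mathcal G$ be the set of triples $(a,b,r)$ such that

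$$
v\le a\le1,\qquad c_0v\le r\le b\le1,\qquad b\ge c_0a,
$$

$$
\sqrt{(1-a)(1-b)}+\sqrt{(a-v)(b-r)}\ge\rho_0 . \tag{4}
$$

It is compact and contains $(1,1,c_0v)$. Define

$$
\mu^*=\max_{\mathcal G}\frac{a\,(1-\rho^2+\rho^2r)}{1-\rho^2+\rho^2b},\qquad L_{\rm G}=\frac12\log\frac{\mu^*}{1-\rho^2}.
$$

**Theorem 3 (Largest Gaussian Transfer Loss).** Let $0\le R_{c,0}\le\infty$.

(i) Every $(R_0,R_{c,0},D_0)$ code, with any blocklength and any stochastic decoder, has $\Gamma\le L_{\rm G}$.

(ii) For every $\epsilon>0$, some $(R_0+\epsilon,R_{c,0},D_0+\epsilon)$ code has $\Gamma\ge L_{\rm G}-\epsilon$.

**Corollary 2 (Closed Forms).**

(i) If $R_{c,0}=\infty$, then $\mu^*$ is the larger root of $(1-\mu)\bigl(\mu-v(1-\rho^2)\bigr)=\rho^2\rho_0^2\,\mu$.

(ii) If $R_{c,0}=0$, then $\mu^*=1-\rho^2\rho_0^2/(1-v)$.

(iii) On the RDP boundary $(1-v)(1-c_0v)=\rho_0^2$, we have $\mu^*=\max\{v,\,1-\rho^2\beta_0^2\}$, where $\beta_0^2=1-c_0v$.

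Both results are proved in Appendix D.

The quantity $I_q-L_{\rm G}=-\frac12\log\mu^*$ is the semantic information that every decoder at the operating point lets through. As $R_0\to\infty$, it falls to $-\frac12\log(1-\rho^2\rho_0^2)$, the value computed in [1] for Representation-Induced Transfer.

On the boundary, $\beta_0$ is the renderer coefficient of [1], where Renderer-Only Transfer succeeds for $|\rho|<\beta_0$. With the whole decoder frozen, the largest loss on the boundary is zero exactly when $R_{c,0}=\infty$ and $|\rho|\le\rho_0$.

For example, take $\rho=\rho_0=1/2$ and $R_{c,0}=\infty$, so that $I_q\approx0.208$ bits. The largest loss is zero at the minimum rate $R_0\approx0.208$. It is about $0.149$ at $R_0=1$ and tends to about $0.161$ as $R_0\to\infty$.

## VI. Concluding Remarks

In the settings studied here, RDP performance gives a sharp guarantee on transfer, and the guarantee is strongest for efficient codes. With unlimited shared randomness, designing for reuse costs arbitrarily little in rate and distortion (Theorem 1(iii)).

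Two cases remain open. For non-Gaussian sources, we have not determined the largest loss under private decoder noise or a limited seed. In Theorem 2, we have not decided whether (G) and (N$_1$) suffice when $\delta_n$ vanishes slowly. Our semantic encoders are also unrestricted in complexity, and efficient encoders may support fewer tasks.

## Appendix A: Proof of Lemma 1 and a Covering Lemma

### A. Proof of Lemma 1

Use the posterior $p(m|s^n,k)$ of the attached law as the semantic encoder. The divergence of the attached law from $q_S^n(s^n)p(k)p(m|s^n,k)W(y^n|m,k)$ is $I(S^n;K)+I(S^n;Y^n|M,K)$. Data processing gives the last inequality in (1). The equality follows from $I(S^n;M,K,Y^n)=nI_q$.

For the middle inequality, fix an encoder with $D(q^n\|p_{S^n\hat X^n})<n\gamma'<n\gamma$ and use it independently on every block of every trial. Let $F$ be the density of $q^{n\ell}$ with respect to the law of one trial. Accept a trial with probability $2^{-n\ell\gamma'}F\,\mathbf 1\{F\le2^{n\ell\gamma'}\}$, and retain the first accepted trial.

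Given the semantic sequence, let $\pi$ be the target probability of $\{F\le2^{n\ell\gamma'}\}$. An accepted output has the target law conditioned on this event. No trial is accepted with probability at most $\exp(-2^{n\ell(\gamma-\gamma')}\pi)$. By the law of large numbers, $\pi\to1$ in probability, so the TV error vanishes.

For the first inequality, suppose $n\gamma<n\gamma'<\mathsf E_{q^n}\log T$. In each trial, the product of $T$ over the $\ell$ blocks has mean at most one, because the pairs of semantic block and seed are independent. By Markov's inequality and the union bound, the retained product exceeds $2^{n\ell\gamma'}$ with vanishing probability. Under the target law it does so with probability tending to one. ∎

### B. Two-Layer Soft Covering

The following is a version of the superposition soft-covering lemma [4]. Let $I(A,B;Z)<\infty$. Draw $N_1$ *clouds* $a^n$ independently from $p_A^n$. For each cloud, draw $N_2$ *satellites* $b^n$ independently from $p_{B|A}^n$. Let $P$ be the output law when a uniformly chosen pair is sent through $p_{Z|AB}^n$.

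**Lemma 2.** For all $\gamma_1,\gamma_2$,

$$
\mathsf E\|P-p_Z^n\|\le\mathsf P\bigl[\imath(A^n;Z^n)>\gamma_1\ \text{or}\ \imath(A^n,B^n;Z^n)>\gamma_2\bigr]+\frac12\sqrt{\frac{2^{\gamma_1}}{N_1}+\frac{2^{\gamma_2}}{N_1N_2}} .
$$

In particular, the left side vanishes if $N_1\ge2^{n(I(A;Z)+\delta)}$ and $N_1N_2\ge2^{n(I(A,B;Z)+\delta)}$ for a fixed $\delta>0$.

*Proof.* The density of $P$ at $z^n$ is the average of $2^{\imath(a^n,b^n;z^n)}$ over the codebook. The terms that exceed a threshold contribute at most the displayed probability.

Let $\xi$ be one term multiplied by the indicator that neither threshold is exceeded. Then $\mathsf E\xi\le1$, $\xi\le2^{\gamma_2}$, and $\mathsf E[\xi|a^n]\le2^{\gamma_1}$. The average of these terms has variance at most

$$
\frac{\mathsf E\bigl(\mathsf E[\xi|a^n]\bigr)^2}{N_1}+\frac{\mathsf E\xi^2}{N_1N_2}\le\frac{2^{\gamma_1}}{N_1}+\frac{2^{\gamma_2}}{N_1N_2}.
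$$

The Cauchy–Schwarz inequality completes the proof. ∎

Two facts recur in the constructions below.

- If the encoder is the posterior $\bar p(m|x^n,k)$ of an ideal law, the actual law is at TV distance $\|\bar p(x^n,k)-q_0^n(x^n)p(k)\|$ from that law.
- If $X^n$ and $Y^n$ both have law $q_0^n$, the average distortion is uniformly integrable in $n$, by the bound involving $\psi$. A distortion bound that holds with probability tending to one therefore also holds for the limit superior of the mean.

## Appendix B: Proof of Theorem 1, Parts (ii) and (iii)

### A. Part (ii)

Quantizing $A$ cannot increase $I(A;X)$ or $I(X;A,Y)$, and a fine quantization nearly preserves $I(A;S)$. We may therefore fix a law in $\mathcal P$ with $A$ finite and

$$
L_0:=I(A;S)-I(A;X)\ge\max\{0,\,L-\epsilon/2\}.
$$

Fix $0<\eta<\epsilon/8$. Since $\mathsf E\,2^{-\imath(A;S)}\le1$, the Chernoff bound gives $E>0$ such that

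$$
\mathsf P\bigl[\imath(A^n;S^n)<n(I(A;S)-\eta)\bigr]\le2^{-nE}.
$$

Choose $0<\delta<\min\{\eta,E/2\}$ and put

$$
N_0=\lceil2^{n(I(A;Y)-I(A;X))}\rceil,\qquad N_1=\lceil2^{n(I(A;X)+\delta)}\rceil,\qquad N_2=\lceil2^{nI(X;Y|A)}\rceil .
$$

*Codebook.* Draw $N_0$ groups of $N_1$ clouds from $p_A^n$. These will be fixed. The seed selects a group uniformly and supplies, for each cloud in it, $N_2$ fresh satellites drawn from $p_{Y|A}^n$. The message selects a cloud in the group and one of its satellites. Under the ideal law, the message is uniform and $X^n$ is drawn through $p_{X|AY}^n$.

Say that $y^n$ *matches* $a^n$ if $\imath(a^n;y^n)\ge n(I(A;Y)-\delta)$. Let $\mathcal T$ consist of the pairs $(s^n,y^n)$ such that

- $\imath(s^n;y^n)\ge n(I_q-\eta)$, and
- every cloud $a^n$ matched by $y^n$ satisfies $\imath(a^n;s^n)\ge n(I(A;S)-\eta)$.

Since $A-Y-S$, the density of $p^n_{ASY}$ with respect to $p_A^n\times q^n$ is $2^{\imath(a^n;y^n)}$. Averaged over the clouds, the $q^n$-probability that the second requirement fails is thus at most

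$$
N_0N_1\,2^{-n(I(A;Y)-\delta)}\,2^{-nE}\le4\cdot2^{n(2\delta-E)}\to0 .
$$

By this bound, Lemma 2, and the law of large numbers, we can fix the clouds so that $q^n(\mathcal T)\to1$ and the ideal law has the following properties:

- the pair consisting of $X^n$ and the seed is within $o(1)$ of the required product law;
- the selected satellite is within $o(1)$ of $q_0^n$ in law;
- with probability tending to one, this satellite matches its cloud and has average distortion at most $D_0+\delta$.

Use the ideal posterior as the encoder.

*Exact perception.* Let $P_1$ be the actual law of the selected satellite. The decoder rejects a satellite that does not match its cloud. Otherwise it accepts with probability $d(P_1\wedge q_0^n)/dP_1$. The accepted outputs form a measure $P_2\le q_0^n$ of mass $1-o(1)$.

After a rejection, the decoder outputs an independent sample $Y'$ from the normalized measure $q_0^n-P_2$. Add $Y'$ and the uniform variable used for acceptance to the seed. The code is now seed-driven and has output law exactly $q_0^n$. For large $n$, it is an $(R_0+\epsilon,\infty,D_0+\epsilon)$ code.

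*Certificate.* Fix the seed. Whatever the message, the output either equals $Y'$ or matches one of $N_1$ fixed clouds. By Markov's inequality,

$$
q_S^n\{s^n:(s^n,g(m,k))\in\mathcal T\text{ for some }m\}\le N_12^{-n(I(A;S)-\eta)}+2^{-n(I_q-\eta)}\le\pi_n,
$$

where $\pi_n=3\cdot2^{-n(L_0-2\eta)}$. Hence $T=\frac12+\frac1{2\pi_n}\mathbf 1_{\mathcal T}$ is a certificate. Lemma 1 gives $\Gamma\ge L_0-2\eta-o(1)$. ∎

### B. Part (iii)

Fix a coupling with $I(X;Y)\le R_0$ and distortion at most $D_0$. Let the seed contain $N=\lceil2^{n(R_0+\epsilon/2)}\rceil$ independent codewords $y^n(m)\sim q_0^n$. Select a codeword by the ideal posterior, using Lemma 2 as before.

Make perception exact by the same acceptance rule, without the matching test. This time the encoder performs the test and signals a rejection by one extra message, which the decoder maps to $Y'$. For large $n$, this is a seed-driven $(R_0+\epsilon,\infty,D_0+\epsilon)$ code that does not depend on the task.

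Apply Lemma 1 with $M$ uniform on $[1:N]$ and independent of $K$. Jensen's inequality over the unselected codewords gives

$$
n\Gamma\le I(S^n;K)=\mathsf E\log\frac1N\sum_m2^{\imath(S^n;y^n(m))}\le\mathsf E\log\Bigl(1+\frac{2^{\imath(S^n;Y^n)}}N\Bigr).
$$

The right side is at most $1+\mathsf E(\imath(S^n;Y^n)-nR_0)^+$. The law of large numbers in $L^1$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

### A. Sufficiency

For $1/2\le\alpha<1$, put

$$
\phi_\alpha(t)=\frac{\alpha t+1-\alpha-t^\alpha}{1-\alpha},\qquad \phi_1(t)=t\ln t-t+1 .
$$

Write $\Delta_\alpha(P\|P')=\sum P'\phi_\alpha(P/P')$.

**Lemma 3.** Let $1/2\le\alpha\le1$. If $\Delta_\alpha(pV\|q_S)\le\Delta_\alpha(pQ\|q_0)$ for all pmfs $p$ on $\mathcal U$, then $\Delta_\alpha(PV^n\|q_S^n)\le\Delta_\alpha(PQ^n\|q_0^n)$ for all pmfs $P$ on $\mathcal U^n$.

*Proof.* For $c>0$, the function $\phi_\alpha(ct)-c^\alpha\phi_\alpha(t)$ is affine in $t$. The hypothesis therefore extends to all nonnegative measures $\nu$ on $\mathcal U$.

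Replace $Q$ by $V$, and $q_0$ by $q_S$, one coordinate at a time. With the other outputs fixed, the likelihood ratios before and after the replacement are $\nu Q/q_0$ and $\nu V/q_S$ for the same $\nu$. No replacement increases the divergence. ∎

The weighted arithmetic–geometric mean inequality gives $\phi_\alpha(t)\ge(\sqrt t-1)^2$, and hence

$$
\Delta_\alpha(P\|P')\ge\|P-P'\|^2 .
$$

For upper bounds, put $B=1/\min_uq_0(u)$. All single-letter likelihood ratios lie in $[0,B]$, and all $n$-letter ratios lie in $[0,B^n]$. We have $t^\alpha\ge\min\{t,1\}$ and $\phi_1(t)\le|t-1|\max\{1,\ln t\}$, so

$$
\Delta_\alpha(P\|P')\le\frac{\|P-P'\|}{1-\alpha}\quad(\alpha<1),\qquad \Delta_1(P\|P')\le2\max\{1,n\ln B\}\,\|P-P'\| .
$$

In case (ii), Lemma 3 applies with $\alpha=1$.

In case (i), note that $\phi_\alpha/\phi_1\to1$ uniformly on $[0,B]\setminus\{1\}$ as $\alpha\uparrow1$. On $[1/2,B]$, both functions vanish with their derivatives at $1$, and $\phi_\alpha''/\phi_1''=\alpha t^{\alpha-1}\to1$ uniformly. On $[0,1/2]$, $\phi_\alpha\to\phi_1$ uniformly and $\phi_1$ is bounded away from zero. Since $\eta<1$, Lemma 3 applies with some $\alpha<1$.

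Attach $S^n$ to $Y^n$ under the ideal law $\bar p$. Compatibility gives $\|\bar p(x^n,k)-q_0^n(x^n)p(k)\|\le\delta_n$. Apply Lemma 3 to $\bar p(u^n|k)$ and average over $k$ to get

$$
\|\bar p(s^n,k)-q_S^n(s^n)p(k)\|^2\le
\begin{cases}\delta_n/(1-\alpha)&\text{in case (i)},\\ 2\delta_n\max\{1,n\ln B\}&\text{in case (ii)}.\end{cases}
$$

Both bounds vanish. By (G), $S^n-(M,K)-Y^n$ under $\bar p$. The semantic encoder $\bar p(m|s^n,k)$ therefore reproduces $\bar p(s^n,y^n)$ within $o(1)$. This law is within $\delta_n$ of $q^n$. ∎

### B. Necessity

We first choose $A$ with $A-U-(X,Y,S)$, and put $\Delta=I(A;Y)-I(A;X)$. If (N$_1$) holds, take $A$ constant. Otherwise, use (2) with small $t$ to obtain $I(A;S)>I(A;X)$. In either case we can arrange that

$$
0\le\Delta<\min\{R_{c,0},\,I(U;Y)-I(U;X)\}.
$$

By (3), there is an $R'$ with

$$
\max\{I(U;X),\,I(U;Y)-R_{c,0}\}<R'<\min\{R_0,\,I(U;Y)-\Delta\}.
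$$

*Code.* Let $\epsilon_n=n^{-1/3}$. Draw clouds $a^n(m_1,k_1)$ and, for each cloud, satellites $u^n$ indexed by $(m_2,k_2)$. The indices have the following rates.

| Index | $m_1$ | $k_1$ | $m_2$ | $k_2$ |
|---|---|---|---|---|
| Rate | $I(A;X)+\epsilon_n$ | $\Delta$ | $R'-I(A;X)$ | $I(U;Y)-\Delta-R'$ |

Apply Lemma 2 with $Z=X$ for each seed, and with $Z=Y$ for the whole codebook. By Hoeffding's inequality, both expected errors are $\exp(-\Omega(n^{1/3}))$. The same bound holds for the expected fraction of pairs $(a^n,u^n)$ whose joint type is farther than $\epsilon_n$ from $p(a,u)$. Fix a codebook satisfying all three bounds, and replace the atypical pairs by one fixed typical pair.

The message and seed rates are strictly below $R_0$ and $R_{c,0}$. Repeat indices as evenly as possible to reach these rates, which adds an exponentially small error. With the ideal posterior as encoder, the sequence is compatible and $\delta_n=o(1/n)$.

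*Converse.* Suppose that this sequence is steerable, and let $(A^n,U^n)$ be the pair selected by the semantic encoder. Counting codewords, and using the independence of $S^n$ and $K$, gives

$$
I(S^n,\hat X^n;A^n,U^n)\le nI(U;Y)+o(n),\qquad I(S^n;A^n)\le H(A^n|K)\le nI(A;X)+o(n).
$$

Strong synthesis implies $H(S^n,\hat X^n)=nH(S,Y)+o(n)$. Let $(S',A',U',Y')$ be a subsequential limit in law of $(S_J,A_J,U_J,\hat X_J)$, with $J$ a uniform time index. Subadditivity of conditional entropy yields

$$
I(S',Y';A',U')\le I(U;Y),\qquad I(S';A')\le I(A;X). \tag{5}
$$

All pairs are typical and the renderer is memoryless. Thus $(A',U',Y')$ has the law of $(A,U,Y)$, and $S'-U'-Y'$. Also $(S',Y')\sim q$.

The first bound in (5) now forces $I(S';A',U'|Y')=0$, so the limit law is that of $(S,A,U,Y)$. The chain $S-U-Y$ is then condition (G). The second bound in (5) gives $I(A;S)\le I(A;X)$, which by the choice of $A$ means that (N$_1$) holds. This contradicts the hypothesis. ∎

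## Appendix D: Proofs for the Gaussian Model

Changing the sign of $S$ if necessary, assume $\rho>0$. In Parts A and B, $X,Y,S$ denote vectors in $\mathbb R^n$ and $h$ is measured in nats. The conditional entropy power is $N(\cdot|\cdot)=e^{2h(\cdot|\cdot)/n}/(2\pi e)$.

### A. An Entropy-Power Inequality

Let $\mu_+(c,\beta)$ be the largest $\mu$ with $(1-\mu)(\mu-\beta)\ge c^2\mu$. For $0<\beta<1$ and $0<c\le1-\sqrt\beta$, it is well defined, continuous, and nonincreasing in both arguments.

**Lemma 4.** Let $v,w\in(0,1)$ and $0<c\le\sqrt{(1-v)(1-w)}$. The maximum of $wa/b$ over $(a,b)\in[v,1]\times[w,1]$ subject to

$$
\sqrt{(1-a)(1-b)}+\sqrt{(a-v)(b-w)}\ge c \tag{6}
$$

is $\mu_+(c,vw)$.

*Proof.* Take unit vectors $e_1,e_2\in\mathbb R^2$ with $e_1\cdot e_2=c/\sqrt{(1-v)(1-w)}$. Put $P=I-(1-v)e_1e_1^{\mathsf T}$ and $P'=I-(1-w)e_2e_2^{\mathsf T}$. Then

$$
w\det\bigl(P-\tfrac\mu wP'\bigr)=c^2\mu-(1-\mu)(\mu-vw).
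$$

Hence the maximum of $w\,z^{\mathsf T}Pz/z^{\mathsf T}P'z$ over unit vectors $z$ is $\mu_+(c,vw)$. Each pair $(z^{\mathsf T}Pz,z^{\mathsf T}P'z)$ satisfies (6), as one sees by expanding $e_1\cdot e_2$ in the basis $z,z^\perp$.

Conversely, write a feasible pair as $a=1-(1-v)\cos^2\varphi$ and $b=1-(1-w)\cos^2\varphi'$, with angles in $[0,\pi/2]$. The left side of (6) is then $c'=\sqrt{(1-v)(1-w)}\cos(\varphi-\varphi')$. So the pair arises from the construction above with $c'$ in place of $c$, and $wa/b\le\mu_+(c',vw)\le\mu_+(c,vw)$. ∎

We use the following result of Cordero-Erausquin, Fradelizi, and Langharst [14, Thm. 1.1], proved for even functions in [13]. Write $\mathcal Lf(\xi)=\int f(s)e^{\xi\cdot s}ds$. For $\theta>0$ and nonnegative $f\in L^{1/(1+\theta)}(\mathbb R^n)$,

$$
\sup_{z\in\mathbb R^n}\bigl\|e^{z\cdot\xi}\mathcal Lf(\xi)\bigr\|_{L^{-1/\theta}(d\xi)}\ge C_\theta^n\,\|f\|_{L^{1/(1+\theta)}},\qquad C_\theta^{-2}=(2\pi)^{2\theta}\theta^\theta(1+\theta)^{1+\theta}. \tag{7}
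$$

**Lemma 5.** Let $X$ and $S$ each have law $\mathrm N(0,I_n)$. Suppose that $X$ is independent of $K$, that $X-(M,K)-S$, and that the densities $p(s|k)$ are uniformly bounded. Suppose also that

$$
N(X|M,K)\ge v>0,\qquad N(S|M,K)\ge w>0,\qquad \mathsf E[X\cdot S]\ge nc>0 .
$$

Then $c\le\sqrt{(1-v)(1-w)}$ and $N(S|K)\ge w/\mu_+(c,vw)$.

*Proof.* Let $\bar x$ and $\bar s$ be the conditional means given $(M,K)$. Entropy power is at most the variance per coordinate, so $\mathsf E|\bar x|^2\le n(1-v)$ and $\mathsf E|\bar s|^2\le n(1-w)$. Since $\mathsf E[\bar x\cdot\bar s]=\mathsf E[X\cdot S]$, the first claim follows. In particular $c\le1-\sqrt{vw}$. By continuity of $\mu_+$, we may assume that this inequality is strict.

For $\lambda>0$, define $\tau,\theta>0$ by

$$
\tau(1+\tau)=\lambda^2,\qquad\theta(1+\theta)=\lambda^2vw .
$$

The ratio $(\tau-\theta)/\lambda$ tends to $0$ as $\lambda\to0$ and to $1-\sqrt{vw}$ as $\lambda\to\infty$. Choose $\lambda$ with $\tau-\theta=\lambda c$, and put $f_k(s)=p(s|k)e^{-\tau|s|^2/2}$.

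Condition on $(M,K)=(m,k)$. Let $\tilde f(s)=f_k(s)e^{\lambda\bar x\cdot s}$ and $\xi=\lambda(X-\bar x)$. Then $\mathsf E\xi=0$ and $\mathcal L\tilde f(\xi)=\mathcal Lf_k(\lambda X)$. The Gibbs inequality $h(Z)\le\ln\int F-\mathsf E\ln F(Z)$ gives, for every $z$,

$$
\begin{aligned}
\mathsf E\ln\mathcal Lf_k(\lambda X)&\ge\theta\,h(\xi)+\ln\|e^{z\cdot\xi}\mathcal L\tilde f\|_{L^{-1/\theta}},\\
\ln\|\tilde f\|_{L^{1/(1+\theta)}}&\ge(1+\theta)h(S)+\mathsf E\ln f_k(S)+\lambda\,\bar x\cdot\bar s .
\end{aligned}
$$

The expectations are finite for almost every $(m,k)$. Indeed, $p(s|k)$ is bounded, $h(S|K)$ is finite, and $\ln\mathcal Lf_k$ is convex with a quadratic upper bound that is uniform in $k$.

Combine the two inequalities through (7) and average over $(M,K)$:

$$
\mathsf E\ln\mathcal Lf_K(\lambda X)\ge\theta h(X|M,K)+(1+\theta)h(S|M,K)-h(S|K)+n\Bigl(\theta\ln\lambda-\frac\tau2+\lambda c+\ln C_\theta\Bigr).
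$$

Insert the entropy-power bounds and use $\lambda^2vw=\theta(1+\theta)$. This gives

$$
\frac2n\,\mathsf E\ln\mathcal Lf_K(\lambda X)\ge2\theta-\ln(1+\theta)-\tau+2\lambda c+\ln\frac w{N(S|K)} . \tag{8}
$$

On the other hand, $X$ is independent of $K$, and $\mathsf E\,p(s|K)$ is the standard Gaussian density. Jensen's inequality in $K$ therefore gives

$$
\frac2n\,\mathsf E\ln\mathcal Lf_K(\lambda X)\le\frac{\lambda^2}{1+\tau}-\ln(1+\tau)=\tau-\ln(1+\tau). \tag{9}
$$

Since $\tau-\theta=\lambda c$, (8) and (9) imply $w/N(S|K)\le\mu:=(1+\theta)/(1+\tau)$. Finally,

$$
1-\mu=\frac{\tau-\theta}{1+\tau},\qquad\mu-vw=\mu\,\frac{\tau-\theta}\tau .
$$

Their product is $c^2\mu$, so $\mu\le\mu_+(c,vw)$. ∎

### B. Proof of Theorem 3(i)

Run the original code. For $0\le t<1$, let $S_t=\sqrt t\,Y+\sqrt{1-t}\,Z$, with $Z$ an independent standard Gaussian vector. Put

$$
f(t)=N(S_t|K),\qquad w(t)=N(S_t|M,K),\qquad t_0=\rho^2 .
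$$

By Lemma 1,

$$
\Gamma\le I_q+\frac12\log\frac{w(t_0)}{f(t_0)} . \tag{10}
$$

Costa's theorem [17] states that $u\mapsto N(Y+\sqrt u\,Z)$ is concave on $(0,\infty)$ for every $Y$ with finite second moment. Its perspective $tN(Y+\sqrt{(1-t)/t}\,Z)$ is then concave in $t$. Conditional entropy powers are geometric means of such functions, so $f$ and $w$ are concave.

Both functions lie in $[1-t,1]$, so they are continuous at $0$ with value $1$. The sizes of the index sets give $f\ge c_0$, $w\ge c_0v$, and $N(X|M,K)\ge v$.

Define $r$ by $w(t_0)=1-t_0+t_0r$. Concavity gives $c_0v\le r\le1$, and also $w(t)\ge1-t+tr$ for $t\le t_0$. Let $\mathcal E$ be the compact convex set of $(a,b)\in[v,1]\times[r,1]$ satisfying (4), and put

$$
\Phi_t(a,b)=\frac{1-t+tb}a .
$$

For $0<t\le t_0$, apply Lemmas 4 and 5 to $S_t$, with $c=\sqrt t\,\rho_0$ and $w=1-t+tr$. Replacing $b$ in (6) by $1-t+tb$ turns (6) into (4). Thus $\mathcal E$ is nonempty, and by the Cauchy–Schwarz inequality it contains $(1,1)$. The two lemmas, together with this point for $t=0$, give

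$$
\min_{\mathcal E}\Phi_t\le f(t),\qquad0\le t\le t_0 . \tag{11}
$$

It remains to impose $b\ge c_0a$. For $\kappa\ge0$, put $\Psi_\kappa=\Phi_{t_0}-\kappa(b/a-c_0)$.

If $\kappa\le t_0$, let $t=(t_0-\kappa)/(1-\kappa)$. Then $\Psi_\kappa=(1-\kappa)\Phi_t+\kappa c_0$ and $t_0=(1-\kappa)t+\kappa$. By (11), concavity, and $f(1^-)\ge c_0$,

$$
\min_{\mathcal E}\Psi_\kappa\le(1-\kappa)f(t)+\kappa c_0\le f(t_0).
$$

If $\kappa>t_0$, then $\Psi_\kappa(1,1)\le1-t_0+t_0c_0\le f(t_0)$.

The map $(a,b)\mapsto(1/a,b/a)$ sends $\mathcal E$ to a compact convex set on which $\Psi_\kappa$ is affine. The minimax theorem gives $\min_{\mathcal E}\sup_\kappa\Psi_\kappa\le f(t_0)$. Hence some $(a,b)\in\mathcal E$ has $b\ge c_0a$ and $\Phi_{t_0}(a,b)\le f(t_0)$. Then $(a,b,r)\in\mathcal G$, and (10) gives $\Gamma\le L_{\rm G}$. ∎

### C. Proof of Theorem 3(ii)

Fix a maximizer $(a,b,r)$. If $R_{c,0}=\infty$, replace $(b,r)$ by $((1-t)b+t,\,(1-t)r+t)$ for a small $t>0$. This multiplies the left side of (4) by $\sqrt{1-t}$, changes the objective only slightly, and satisfies the other constraints with $c_0=t$. We may therefore assume $R_{c,0}<\infty$.

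With independent standard Gaussian scalars $A,B,Z_1,Z_2$, set

$$
X=\sqrt{1-a}\,A+\sqrt{a-v}\,B+\sqrt v\,Z_1,\qquad Y=\sqrt{1-b}\,A+\sqrt{b-r}\,B+\sqrt r\,Z_2,
$$

and attach $S$. The definition of $\mathcal G$ gives $\mathsf E(X-Y)^2\le D_0$ and

$$
I(A,B;X)=R_0,\qquad I(A;Y)\le I(A;X)+R_{c,0},\qquad I(A,B;Y)\le R_0+R_{c,0}.
$$

A direct calculation gives $I_q-I(A;X)-I(B;S|A)=L_{\rm G}$.

*Codebook.* For each of $\lfloor2^{nR_{c,0}}\rfloor$ equally likely seeds, draw an independent two-layer codebook with

$$
N_1=\lceil2^{n(I(A;X)+\delta)}\rceil,\qquad N_2=\lceil2^{nI(B;X|A)}\rceil .
$$

Under the ideal law, $M=(M_1,M_2)$ is uniform and $(X^n,Y^n,S^n)$ is drawn memorylessly from the selected pair. Lemma 2 applies to $X$ for each seed and to $Y$ for the whole codebook.

The average of $I(S^n;M_2|M_1,K)$ over codebooks is at most $nI(B;S|A)$. By Markov's inequality, this quantity is at most $n(I(B;S|A)+\delta)$ with probability bounded away from zero. We can thus fix codebooks for which both covering errors vanish, the average distortion is at most $D_0+\delta$ with probability tending to one, and

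$$
I(S^n;M|K)\le n\bigl(I(A;X)+I(B;S|A)+2\delta\bigr)+o(n). \tag{12}
$$

Use the ideal posterior as the encoder. Every pair $(m,k)$ then has positive probability. Follow the decoder by a maximal-coupling kernel that makes its output law exactly $q_0^n$.

These steps change the joint law by $o(1)$ in TV. A change of size $\zeta$ alters any conditional entropy of $M$ by at most $\zeta\log(N_1N_2)+1$, as one sees by splitting off the common part of the two laws. Hence (12) still holds.

*Marking.* We now make the output reveal $(M,K)$, by a splitting argument of the kind used in [18]. Partition $\mathbb R^n$ into small cubes. Split each cube $F$ into disjoint Borel sets $F_{m,k}$ of Gaussian measure $\mathsf P[M=m,K=k,Y^n\in F]$. When the old output falls in $F$, the new decoder outputs a sample of $q_0^n$ conditioned on $F_{m,k}$.

The output law is still $q_0^n$, and $(m,k)$ is now a function of $y^n$. As the cubes shrink at fixed $n$, the distortion converges to its old value, and the law of $(M,K,S^n)$ converges in TV. So (12) is preserved for small enough cubes.

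With $(m,k)$ read from $y^n$, define

$$
T(s^n,y^n)=\frac{q^n(s^n|y^n)}{p(s^n|m,k)}\cdot\frac{p(s^n|k)}{q_S^n(s^n)} .
$$

For every $m$, we have $\int T\,W(dy^n|m,k)=p(s^n|k)/q_S^n(s^n)$, which has mean one. Thus $T$ is a certificate, and

$$
\mathsf E_{q^n}\log T=nI_q-I(S^n;M|K)\ge n(L_{\rm G}-2\delta)-o(n).
$$

Taking $\delta$ small and $n$ large proves the claim. ∎

### D. Proof of Corollary 2

For (i), fix $r$ and put $w=1-\rho^2+\rho^2r$. By Lemma 4, the maximum over $(a,b)$ is $\mu_+(\rho\rho_0,vw)$. This is largest at $r=0$.

For the other parts, the Cauchy–Schwarz inequality bounds the left side of (4) by $\sqrt{(1-v)(1-r)}$. Hence $r\le1-\rho_0^2/(1-v)$.

In (ii), the constraint $b\ge a$ gives $a\le1-\rho^2+\rho^2b$. Both this bound and the bound on $r$ are attained with $a=b=1$.

In (iii), equality must hold in the Cauchy–Schwarz inequality. Therefore $r=c_0v$, and $(a,b)$ lies on the segment from $(1,1)$ to $(v,c_0v)$, all of which is feasible. On this segment the objective is a ratio of affine functions, so it is largest at an endpoint. The endpoint values are $1-\rho^2\beta_0^2$ and $v$. ∎
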